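# A Sharp CFL Condition for Control Koopman Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**—Control Koopman operator regression with a universal state kernel needs no state dictionary, but it usually retains finitely many input features, as in bilinear models. We determine which input sets such a model can predict over a fixed time horizon as the sampling period $h$ tends to zero. For analytic control-affine systems, stability holds on an explicit region that depends only on the input features and the excitation. There the infinite-data model converges uniformly over all control sequences. At every constant input outside it, the prediction of a generic analytic observable exceeds $e^{c/h}$ for arbitrarily small $h$. A rigidity theorem then shows that almost all training inputs are predicted correctly only if the model interpolates all excitation levels. Under continuously distributed excitation, every finite input dictionary therefore fails. For bilinear models with symmetric excitation, the region is exactly the covariance ellipsoid of the training inputs. On the torus, the dichotomy already occurs with polynomially many samples, and we find the exact order of regularization that suppresses it for bilinear models.

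**Index Terms**—Koopman operators, kernel methods, nonlinear control systems, sampled-data systems, numerical stability, experiment design.

## I. Introduction

Koopman models are fitted to single transitions and then iterated, often along inputs chosen by an optimizer. Their use in control thus depends on whether one-step accuracy survives iteration for every admissible control sequence.

*Input dependence of Koopman representations:* Exact finite-dimensional liftings generally depend nonlinearly on the input [2], and linear ones require special structure [3]. Exact representations are available when both state and input are lifted to infinite-dimensional spaces [4]. In practice one keeps finitely many input features [6], most often affine ones, for which the one-step error of a sampled control-affine system is $O(h^2)$ [5].

Bevanda et al. [1] introduced control Koopman operator regression (cKOR), which learns such models from one dataset with arbitrary inputs and without a state dictionary. They ask whether nonlinear input terms remain necessary in infinite dimensions, and whether the approximation error can be controlled under general assumptions.

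*Existing guarantees:* The results of [1] concern one step, averaged over the data distribution. Finite-data bounds are surveyed in [7]. They cover fixed dictionaries [8], the one-step residual of bilinear kernel models [9], and the effect of excitation on that residual [10]. Finite input sets are treated in [11]. Multi-step errors of linear lifted models are bounded in [12] in terms of powers of the learned matrix. To our knowledge, no earlier result decides for which inputs a learned model is stable under iteration (Table I).

**Table I.** Error guarantees for learned control Koopman models.

| Work | Model | Steps | Test inputs | Converse |
|---|---|---|---|---|
| [1] | tensor-product kernel | one | training law | no |
| [9] | bilinear kernel | one | all | no |
| [12] | linear, fixed dictionary | many | training law | no |
| This paper | tensor-product kernel | $T/h$ | all sequences in an explicit region | yes |

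*Our approach:* In the limit of infinite data, cKOR is a signed average of exact Koopman operators. It is therefore a semi-Lagrangian scheme for a transport equation, whose stencil is the excitation. This suggests a stability condition in the tradition of Courant, Friedrichs and Lewy (CFL) [13] and Lax and Richtmyer [14]. Related constant-coefficient results are the order barriers for difference schemes [15] and the stability of least-squares smoothing at the midpoint of an interval [16], [17].

*Contribution:*

1. We identify the exact stability region, with control-uniform convergence inside it (Theorem 1) and exponential divergence outside it (Theorem 2).
2. We prove that no finite input dictionary predicts almost all of its own training inputs unless it interpolates them (Theorem 3, Corollary 1). This answers the question of [1] for least-squares models of sampled systems.
3. We compute the region for bilinear models, and show that it shrinks as the degree of polynomial features grows (Proposition 3).
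4. We prove a finite-sample version with a sharp regularization threshold (Theorem 4).

*Notation:* $\|\cdot\|$ is the $L^2$ norm on the state domain and $[A,B]=AB-BA$. Constants $c,C>0$ may change from line to line. They are independent of $h$, of the step index and of the control sequence. Throughout, $h$ is sufficiently small. A set is *residual* if it contains a dense $G_\delta$.

*Organization:* Section II sets up the problem. Section III proves the CFL condition, and Section IV applies it to input dictionaries. Section V treats finite samples, Section VI gives examples, and Section VII concludes.

## II. Preliminaries and Problem Statement

### A. Sampled control systems

Consider
$$\dot x=F(x,u)=f(x)+g(x)u,$$
with $u$ in a compact convex set $\mathbb U\subset\mathbb R^m$. Let $\Phi_v$ be the time-$h$ flow for the constant input $v$. Put $K_vy=y\circ\Phi_v$ and $L_v=F(\cdot,v)\cdot\nabla$, so that $K_v=e^{hL_v}$. The control Koopman operator is $[\mathcal Gy](x,v)=K_vy(x)$.

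**Assumption 1.** One of the following holds.

- The state domain is $\mathbb X=\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$, and $f,g$ are real analytic.
- The state domain is a trapping region $\mathbb X=\{b\le0\}\subset\mathbb R^d$. Here $b$ is smooth, $\{b\le4\}$ is compact, $f,g$ are real analytic near $\{b\le4\}$, and $\nabla b\cdot F(\cdot,v)\le0$ on $\{0\le b\le4\}$ for all $v\in\mathbb U$.

In addition, $g(x_*)$ has rank $m$ at some interior point $x_*$ of $\mathbb X$.

Write $\mathbb X_t=\{b\le t\}$, with $b\equiv0$ on the torus. In $\mathbb R^d$ we multiply $F$ by a nonnegative cutoff that equals one near $\mathbb X_3$ and is supported in $\{b<4\}$. Then every $\mathbb X_t$ with $t\ge0$ is forward invariant, and $\|K_v\|\le1+Ch$.

Let $\mathcal A_r$ be the Banach space, with the supremum norm, of bounded holomorphic functions on the complex $r$-neighborhood of $\mathbb X_3$ that are real at real points. We only use radii $r$ for which $F$ and its derivative extend boundedly to this neighborhood.

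### B. Control Koopman operator regression

The data are $n$ independent triples $(x,v,\Phi_v(x))$. The state $x$ is uniform on $\mathbb X$, and the input $v$ is independent of $x$ with law $\rho$ on $\mathbb U$. The cKOR estimate $\widehat Gy$ is the kernel ridge regressor of $y(\Phi_v(x))$, with regularization $\gamma>0$ and kernel
$$k_X(x,x')\,\bigl(1+k_U(v,v')\bigr).$$
Put $\widehat M_uy=[\widehat Gy](\cdot,u)$. Algorithms 1 and 2 of [1] return the prediction $\widehat M_{u_0}\cdots\widehat M_{u_{k-1}}y(x_0)$ of $y(x_k)=K_{u_0}\cdots K_{u_{k-1}}y(x_0)$.

**Assumption 2.** The kernel $k_X$ is continuous, and its reproducing kernel Hilbert space (RKHS) $\mathcal H_X$ is dense in $L^2(\mathbb X)$. The RKHS $V$ of $1+k_U$, called the *input dictionary*, is finite-dimensional and consists of bounded Borel functions. No nonzero element of $V$ vanishes $\rho$-almost everywhere.

Note that $1\in V$. We say that $V$ has *order* $p\ge1$ if it contains the polynomials of degree at most $p$. The model is *bilinear* if $V$ is the space of affine functions.

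Let $(\varphi_j)$ be an $L^2(\rho)$-orthonormal basis of $V$, and let $P$ be the orthogonal projector onto $V$. Define
$$d\mu_u(v)=\sum_j\varphi_j(u)\varphi_j(v)\,d\rho(v),\qquad M_u=\int K_v\,d\mu_u(v),\qquad \bar u=\int v\,d\mu_u(v).$$
The signed measures $\mu_u$ have mass one and total variation at most some $\Lambda\ge1$. If $V$ has order $p$, then $\bar u=u$.

**Proposition 1 (Dictionary-free limit).** Fix $h$, $y\in\mathcal H_X$ and $u_0,\dots,u_{k-1}\in\mathbb U$. Almost surely,
$$\lim_{\gamma\to0}\lim_{n\to\infty}\widehat M_{u_0}\cdots\widehat M_{u_{k-1}}y=M_{u_0}\cdots M_{u_{k-1}}y\quad\text{in }L^2(\mathbb X).$$

*Proof.* By the law of large numbers for the covariance operators, $\widehat G$ converges in RKHS operator norm to the population regressor $Q(Q+\gamma)^{-1}\mathcal G$, where $Q$ is the kernel integral operator. As $\gamma\to0$, the contractions $Q(Q+\gamma)^{-1}$ converge strongly to the projector onto $L^2(\mathbb X)\otimes V$. Evaluation at $u$ is bounded on this space. Finally, products of uniformly bounded, strongly convergent operators converge strongly. ∎

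This is the argument of [18]. It gives the same limit for bilinear extended dynamic mode decomposition (EDMD) with nested state dictionaries whose union is dense.

### C. Problem statement

The function $L_v^iy$ is a polynomial of degree at most $i$ in $v$. If $V$ has order $p$, Taylor expansion in $h$ therefore gives, on $\mathbb X_2$,
$$\|(M_u-K_{\bar u})y\|_{C^\ell}\le Ch^{p+1}\|y\|_{C^{\ell+p+1}}.\tag{1}$$
With $p=1$, this holds for every $V$ as long as $\bar u\in\mathbb U$.

Given $u_0,\dots,u_{k-1}$, put $y_0=y$ and $e_0=0$, and define
$$y_{j+1}=K_{\bar u}y_j,\qquad e_{j+1}=M_ue_j+(M_u-K_{\bar u})y_j,\qquad u=u_{k-1-j}.\tag{2}$$
Then $e_k=M_{u_0}\cdots M_{u_{k-1}}y-K_{\bar u_0}\cdots K_{\bar u_{k-1}}y$. Fix a horizon $T>0$. For test inputs drawn like the training inputs, this error is always small.

**Proposition 2 (Random validation).** Let $V$ have order $p$, let $y$ be smooth, and let the $u_j$ be independent with law $\rho$. Then $\mathbb E\|e_k\|^2\le Ch^{2p+1}$ for $kh\le T$.

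*Proof.* In (2), $u$ is independent of $(e_j,y_j)$. As functions of $u$, the two terms of $e_{j+1}$ are $P\mathcal Ge_j$ and $-(I-P)\mathcal Gy_j$, which are orthogonal. Hence $\mathbb E\|e_{j+1}\|^2\le(1+Ch)\,\mathbb E\|e_j\|^2+Ch^{2p+2}$. ∎

A controller does not choose its inputs at random. We ask for which sets $\mathbb W\subset\mathbb U$ the error tends to zero uniformly over all sequences in $\mathbb W$ with $kh\le T$. Assumptions 1 and 2 are in force from now on.

## III. The CFL Condition in Infinite Dimensions

**Definition 1.** The *amplification factor* and the *CFL region* are
$$a_u(\zeta)=\int e^{i\zeta\cdot v}\,d\mu_u(v),\qquad \mathbb S=\{u\in\mathbb U:\ |a_u(\zeta)|\le1\text{ for all }\zeta\in\mathbb R^m\}.$$

Neither depends on the plant or on the state kernel.

### A. Convergence inside the region

We need two tools. The first is a discrete form of logarithmic convexity [19].

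**Lemma 1.** Let $B$ be a Hilbert space operator and let $w=B\psi\ne0$. If $\|B^*w\|^2\le\|Bw\|^2+\epsilon\|w\|^2$, then
$$\frac{\|Bw\|^2}{\|w\|^2}\ge\frac{\|B\psi\|^2}{\|\psi\|^2}-\epsilon .$$

*Proof.* We have $\|w\|^2=\langle B^*w,\psi\rangle\le\|B^*w\|\|\psi\|$, so $\|w\|/\|\psi\|\le\|B^*w\|/\|w\|$. ∎

The second is a weighted variant of the Lax–Nirenberg inequality [20], proved by Friedrichs' averaging method, cf. [21]. In this subsection $L^2$ norms are taken over all of $\mathbb R^d$ or $\mathbb T^d$, and
$$\|\psi\|_{(h)}=\sum_{|\alpha|\le2}h^{|\alpha|}\|\partial^\alpha\psi\|.$$

**Lemma 2.** Let $\phi$ be smooth, with compactly supported gradient and $\nabla\phi\cdot F(\cdot,v)\le0$ for all $v\in\mathbb U$. Then, for $u\in\mathbb S$,
$$\|e^{-\phi/h}M_ue^{\phi/h}\psi\|\le\|\psi\|+Ch\|\psi\|_{(h)}.$$
Moreover, $\bar u\in\mathbb U$ for $u\in\mathbb S$.

*Proof.* Put $\Gamma(x,v)=e^{\nabla\phi(x)\cdot F(x,v)}$ and
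$$N\psi(x)=\int\Gamma(x,v)\,\psi(x+hF(x,v))\,d\mu_u(v).$$
The maps $\Phi_v$ and $x+hF(x,v)$ differ by $O(h^2)$, and their convex combinations are diffeomorphisms with Jacobian $1+O(h)$. Hence $e^{-\phi/h}M_ue^{\phi/h}\psi-N\psi$ has norm at most $Ch\|\psi\|_{(h)}$.

Let $N_z$ be $N$ with $\Gamma$ and $F$ frozen at $z$. It is a Fourier multiplier, whose symbol is the value at $t=1$ of
$$t\mapsto\int e^{(t\nabla\phi(z)+i\xi)\cdot F(z,v)}\,d\mu_u(v).$$
This entire function is bounded by $\Lambda$ on $\operatorname{Re}t\ge0$. Since $u\in\mathbb S$, it is bounded by one on the imaginary axis. The Phragmén–Lindelöf principle gives $\|N_z\|\le1$.

Choose a real even $\vartheta\in C_c^\infty(\mathbb R^d)$ with $\int\vartheta^2=1$. Put $\vartheta_z(x)=h^{-d/4}\vartheta((x-z)/\sqrt h)$ and $\widetilde N=\int\vartheta_zN_z\vartheta_z\,dz$. Since $\int\vartheta_z^2\,dz=1$, Cauchy–Schwarz gives $\|\widetilde N\|\le1$. With $z_t=x-tw$, define
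$$J(t)=\vartheta(w)\,\vartheta(w+tF(z_t,v))\,\Gamma(z_t,v)\,\psi(x+hF(z_t,v)).$$
The integral of $J(t)$ against $dw\,d\mu_u(v)$ equals $N\psi(x)$ at $t=0$ and $\widetilde N\psi(x)$ at $t=\sqrt h$. The derivative $J'(0)$ is odd in $w$, so it integrates to zero. Also,
$$|J''(t)|\le C|\vartheta(w)|\sum_{|\alpha|\le2}h^{|\alpha|}\,|\partial^\alpha\psi|(x+hF(z_t,v)).$$
Taylor's formula, Minkowski's inequality and a change of variables in $x$ yield $\|(\widetilde N-N)\psi\|\le Ch\|\psi\|_{(h)}$. This proves the inequality.

For the last claim, let $\sigma=\max_{v\in\mathbb U}\zeta\cdot v$. Phragmén–Lindelöf gives $\int e^{t(\zeta\cdot v-\sigma)}d\mu_u\le1$ for $t\ge0$. Differentiating at $t=0$ gives $\zeta\cdot\bar u\le\sigma$ for every $\zeta$. ∎

Lemma 2 loses two derivatives, so it cannot be iterated as it stands. Analyticity recovers the loss.

**Theorem 1 (Control-uniform convergence).** For all $y\in\mathcal A_r$, $kh\le T$ and $u_0,\dots,u_{k-1}\in\mathbb S$,
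$$\sup_{\mathbb X}\bigl|M_{u_0}\cdots M_{u_{k-1}}y-K_{\bar u_0}\cdots K_{\bar u_{k-1}}y\bigr|\le Ch^p\|y\|_{\mathcal A_r}$$
with $p=1$. If $V$ has order $p$, the bound holds with that $p$ and with $\bar u_j=u_j$.

*Proof.* Let $\|y\|_{\mathcal A_r}=1$.

*Step 1: a crude bound.* Let $L_F$ bound $D_xF$ on the complex neighborhood. By Gronwall's inequality, $\Phi_v$ maps the $te^{-L_Fh}$-neighborhood of $\mathbb X_3$ into its $t$-neighborhood for $t\le r$. Put $r'=re^{-L_FT}/2$ and $|q|_*=\|q\|_{\mathcal A_{r'}}$. For each fixed $\alpha$, Cauchy's estimates give
$$|\partial^\alpha y_j|_*\le C,\qquad|\partial^\alpha e_j|_*\le C\Lambda^{T/h}.\tag{3}$$

*Step 2: a weighted Bernstein inequality.* Put $A=1+T\log\Lambda$ and $\phi=\Theta(b)$, where $\Theta$ is smooth and nondecreasing, vanishes on $(-\infty,\frac12]$, and equals $A$ on $[1,\infty)$. Put $J=\lceil1/h\rceil+2$. There is a cutoff $0\le\chi\le1$, equal to one on $\mathbb X_1$ and supported in $\mathbb X_2$, with $|\partial^\alpha\chi|\le(CJ)^{|\alpha|}$ for $|\alpha|\le J$ [22, Sec. 1.4]. Let $W=\chi e^{-\phi/h}$, which equals one on the torus. We claim that
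$$\|Wq\|_{(h)}\le C\|Wq\|+Ce^{-A/h}|q|_*\qquad(q\in\mathcal A_{r'}).\tag{4}$$

Fix a coordinate $i$, and put $D=h\partial_i+\partial_i\phi$ and $n_j=\|D^j(Wq)\|$. Since $D^j(Wq)=e^{-\phi/h}(h\partial_i)^j(\chi q)$, Leibniz's rule and Cauchy's estimates give $n_J\le C_1^J|q|_*$.

Since $[D,D^*]=2h\,\partial_i^2\phi$, Lemma 1 shows that $(n_{j+1}/n_j)^2$ decreases by at most $Ch$ per step. Its total decrease over $J$ steps is therefore bounded. Take a large constant $R\ge2C_1e^A$. If $n_2>R^2n_0$, then $n_1/n_0$ or $n_2/n_1$ exceeds $R$, so $n_{j+1}/n_j\ge R/2$ for $2\le j<J$. In that case
$$n_2\le(2/R)^{J-2}n_J\le Ce^{-A/h}|q|_*.$$
Thus $n_2\le R^2n_0+Ce^{-A/h}|q|_*$ in all cases.

For $\psi=Wq$ we have $h^2\partial_i^2\psi=D^2\psi+O(|h\partial_i\psi|+|\psi|)$ and $\|h\partial_i\psi\|^2\le\|\psi\|\|h^2\partial_i^2\psi\|$. This bounds the pure derivatives in (4), and Plancherel's identity bounds the mixed ones.

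*Step 3: stability.* The functions $WM_uq$ and $e^{-\phi/h}M_ue^{\phi/h}(Wq)$ agree on the invariant set $\mathbb X_1$. Elsewhere both are $O(e^{-A/h}|q|_*)$, and both are supported in $\mathbb X_4$. For $u\in\mathbb S$, Lemma 2 and (4) give
$$\|WM_uq\|\le(1+Ch)\|Wq\|+Ce^{-A/h}|q|_*.\tag{5}$$
The same comparison gives $\|WK_vq\|\le C\|Wq\|+Ce^{-A/h}|q|_*$ for $v\in\mathbb U$.

*Step 4: summation.* Fix an integer $\ell>d/2$ and put $E_j=\sum_{|\alpha|\le\ell}\|W\partial^\alpha e_j\|$. By the chain rule, $[\partial^\alpha,K_v]$ is a combination of the operators $K_v\partial^{\alpha'}$, $|\alpha'|\le|\alpha|$, with coefficients $O(h)$. Hence (1)–(3) and Step 3 yield
$$E_{j+1}\le(1+Ch)E_j+Ch^{p+1}+Ce^{-1/h}.$$
So $E_k\le Ch^p$. Since $W=1$ on a fixed neighborhood of $\mathbb X$, Sobolev embedding completes the proof. ∎

**Remark 1 (Optimal control).** Let $V$ have order $p$, and consider a cost $\sum_{j<k}h\,(y^{(1)}(x_j)+R(u_j))+y^{(2)}(x_k)$ with $y^{(1)},y^{(2)}\in\mathcal A_r$ and $kh\le T$. If the inputs are constrained to $\mathbb W\subset\mathbb S$, the predicted and true costs differ uniformly by $O(h^p)$. Every minimizer of the predicted cost is then $O(h^p)$-optimal for the sampled plant.

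### B. Divergence outside the region

**Theorem 2 (Exponential divergence).** Let $u\in\mathbb U\setminus\mathbb S$ and $T>0$. There are $c,r_0>0$ such that, for each $r\le r_0$ and all $y$ in a residual subset of $\mathcal A_r$,
$$\limsup_{h\to0}\ e^{-c/h}\max_{kh\le T}\|M_u^ky\|=\infty.$$

*Proof.* Since $g(x_*)^\top$ is onto, there are $\xi\in\mathbb R^d$, $\lambda_0>1$ and a ball $\mathbb B\subset\mathbb X$ around $x_*$ such that
$$\lambda(x)=\int e^{i\xi\cdot F(x,v)}\,d\mu_u(v)$$
has modulus at least $\lambda_0$ on $\mathbb B$. Let $\omega\in\mathbb Z^d$ be nearest to $\xi/h$, and put $y_h=e^{i\omega\cdot x}$. Fix $x_0\in\mathbb B$ and define $R$ by $M_u(y_hq)=\lambda(x_0)\,y_h\,(I+R)q$. Explicitly,
$$(I+R)q(x)=\lambda(x_0)^{-1}\int e^{i\omega\cdot(\Phi_v(x)-x)}\,q(\Phi_v(x))\,d\mu_u(v).$$

Let $|q|_t$ be the supremum of a holomorphic $q$ on the closed complex ball of radius $t$ around $x_0$. For a small $\sigma>0$, put $N=\lfloor\sigma^2/h\rfloor$ and $\delta=\sigma/N\ge h/\sigma$. Let $\delta\le t\le\sigma$ and $|x-x_0|\le t-\delta$. The exponential above differs from $e^{i\xi\cdot F(x_0,v)}$ by $O(\sigma)$. Also $|\Phi_v(x)-x|\le C\sigma\delta\le\delta/2$, so Cauchy's estimate gives $|q(\Phi_v(x))-q(x)|\le C\sigma|q|_t$.

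Hence $|Rq|_{t-\delta}\le\epsilon|q|_t$, where $\epsilon=C\sigma$ and $C$ does not depend on $\sigma$ or $x_0$. Iterating,
$$|[R^j1](x_0)|\le\epsilon^j\qquad(0\le j\le N).$$

Choose $\theta\in(0,1)$ with $(2e/\theta)^\theta<\lambda_0^{1-\theta}$. Then choose $\sigma\le\sqrt T$ with $3\epsilon^\theta\le\frac12$. Expanding $I=((I+R)-R)^N$ gives
$$1=\sum_{j=0}^N\binom Nj\bigl[(-R)^j(I+R)^{N-j}1\bigr](x_0).$$
The terms with $j>\theta N$ contribute at most $\epsilon^{\theta N}(2+\epsilon)^N\le\frac12$ in modulus.

In the other terms, write $-R=I-(I+R)$. Their sum becomes a combination of the numbers $[(I+R)^k1](x_0)$ with $(1-\theta)N\le k\le N$. The coefficients have total modulus at most $\sum_{j\le\theta N}\binom Nj2^j\le(2e/\theta)^{\theta N}$. Therefore
$$\max_{k\le N}|M_u^ky_h(x_0)|\ge\tfrac12\bigl(\lambda_0^{1-\theta}(2e/\theta)^{-\theta}\bigr)^N\ge e^{4c/h}$$
for some $c>0$, uniformly in $x_0\in\mathbb B$. Summing squares over $k$ and integrating over $\mathbb B$ gives $\max_{kh\le T}\|M_u^ky_h\|\ge e^{3c/h}$.

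For small $r$, the real and imaginary parts of $y_h$ have $\mathcal A_r$-norm at most $e^{r|\omega|}\le e^{c/h}$. So the operators $e^{-c/h}M_u^k:\mathcal A_r\to L^2(\mathbb X)$ with $kh\le T$ have unbounded norms. They are uniformly bounded when $h$ stays away from zero. The Banach–Steinhaus theorem gives the claim. ∎

Some restriction on $r$ is needed, because unstable schemes can converge on analytic data for a limited time [23].

**Remark 2 (State prediction).** In $\mathbb R^d$, the set of $y$ for which $x_1+y$ diverges is also residual, and $M_u$ commutes with changes of coordinates. After an arbitrarily small analytic change of coordinates, the predicted state itself therefore diverges.

## IV. Rigidity of Input Dictionaries

### A. An impossibility theorem

One might hope to reach $\rho(\mathbb S)=1$ by a good choice of features. The next result excludes this, even for proper subspaces of infinite dimension.

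**Theorem 3 (Rigidity).** Let $\rho$ be a compactly supported probability measure on $\mathbb R^m$. Let $V$ be any closed subspace of real $L^2(\rho)$ that contains the affine functions, with orthogonal projector $P$. Suppose that, for each $\zeta\in\mathbb R^m$,
$$|Pe^{i\zeta\cdot v}|\le1\quad\rho\text{-almost everywhere}.$$
Then $V=L^2(\rho)$.

*Proof.* Powers of linear forms span the polynomials, which are dense. So if $V\ne L^2(\rho)$, there are a linear form $w=\zeta\cdot v$ and a least integer $\ell\ge2$ with $w^\ell\notin V$. Put $q_j=(I-P)w^j$ and
$$r_t=(I-P)e^{itw}=\sum_{j\ge\ell}\frac{(it)^j}{j!}\,q_j,\qquad H_t=\operatorname{Re}(e^{-itw}r_t).$$
By hypothesis, $H_t=1-\operatorname{Re}(e^{-itw}Pe^{itw})\ge0$. By orthogonality,
$$\|H_t\|_{L^1(\rho)}=\int H_t\,d\rho=\|r_t\|_{L^2(\rho)}^2=O(t^{2\ell}).$$
Since $H_t$ is a convergent power series in $t$ with values in $L^1(\rho)$, all its coefficients of order below $2\ell$ vanish.

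If $\ell$ is even, the coefficient of $t^\ell$ is $\pm q_\ell/\ell!$, so $q_\ell=0$.

If $\ell$ is odd, then $\ell+1<2\ell$, and the coefficient of $t^{\ell+1}$ gives $wq_\ell=q_{\ell+1}/(\ell+1)$. Thus $wq_\ell$ is orthogonal to $V$. Since $w^{\ell-1}\in V$,
$$0=\int wq_\ell\,w^{\ell-1}\,d\rho=\int q_\ell^2\,d\rho.$$
Both cases contradict $w^\ell\notin V$. ∎

The theorem resembles the description of contractive projections as conditional expectations [24]. Here, however, contractivity is assumed only on single exponentials, and not on their linear combinations.

Call $u$ *predictable* if $\max_{kh\le T}\|M_u^ky-K_u^ky\|\to0$ as $h\to0$, for every $r$ and every $y\in\mathcal A_r$.

**Corollary 1 (Finite dictionaries must interpolate).** An input $u$ is predictable if and only if $u\in\mathbb S$ and $\bar u=u$. Moreover, $\rho$-almost every input is predictable if and only if the support of $\rho$ consists of exactly $\dim V$ points.

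*Proof.* If $\bar u\ne u$, then $F(x_*,\bar u)\ne F(x_*,u)$, so the two flows differ. The first claim now follows from Theorems 1 and 2.

If almost every input is predictable, then $P$ fixes the coordinate functions, and Theorem 3 gives $V=L^2(\rho)$. This means that $\rho$ consists of $\dim V$ atoms. Conversely, in that case $\mu_u=\delta_u$ at each atom. ∎

If the excitation has a density, every finite input dictionary thus fails on a set of training inputs of positive probability. This applies equally to polynomial, Fourier, spline and fixed neural features. For dictionaries of order $p\ge1$, Proposition 2 shows that validation with fresh random inputs does not reveal the failure.

### B. The region for common dictionaries

**Proposition 3.**

1. For a bilinear model, with $\rho$ symmetric about the origin and of covariance $\Sigma\succ0$,
$$\mathbb S=\{u\in\mathbb U:\ u^\top\Sigma^{-1}u\le1\}.$$
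2. For a bilinear model, with $\rho$ supported on $m+1$ affinely independent points, $\mathbb S$ is their convex hull.
3. If $\rho$ is uniform on $\mathbb U=[-1,1]$ and $V$ consists of the polynomials of degree at most $p$, with $p\ge40$, then $\mathbb S\subset[-6\pi/p,6\pi/p]$.

*Proof.* 1) Here $d\mu_u=(1+u^\top\Sigma^{-1}v)\,d\rho$. By symmetry,
$$a_u(\zeta)=\mathbb E\cos(\zeta\cdot v)+i\,\mathbb E\bigl[u^\top\Sigma^{-1}v\,\sin(\zeta\cdot v)\bigr].$$
Cauchy–Schwarz gives $|a_u(\zeta)|^2\le\mathbb E\cos^2(\zeta\cdot v)+u^\top\Sigma^{-1}u\;\mathbb E\sin^2(\zeta\cdot v)$, which is at most one on the ellipsoid. On the other hand,
$$|a_u(\zeta)|^2=1+\zeta^\top(uu^\top-\Sigma)\zeta+O(|\zeta|^4).\tag{6}$$
Outside the ellipsoid, the quadratic term is positive in the direction $\Sigma^{-1}u$.

2) Here $\mu_u=\sum_i\lambda_i\delta_{v_i}$, where the $\lambda_i$ are the barycentric coordinates of $u$. The phases $\zeta\cdot(v_i-v_0)$ can be prescribed freely, so $\sup_\zeta|a_u(\zeta)|=\sum_i|\lambda_i|$.

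3) Let $P_l$ be the Legendre polynomials and $j_l$ the spherical Bessel functions, so that $\int P_l(v)e^{itv}d\rho=i^lj_l(t)$. For $H(t)=1-e^{-itu}a_u(t)$, we have $H(0)=0$, and the Christoffel–Darboux formula gives
$$H'(t)=(p+1)\,i^{p+1}e^{-itu}Z(t),\qquad Z=P_{p+1}(u)\,j_p-iP_p(u)\,j_{p+1}.$$
Let $0<t\le p/2$ and $l\ge p$. Downward induction from large $l$ in $j_l=\frac{2l+3}tj_{l+1}-j_{l+2}$ shows that $0<j_{l+1}<j_l$. Hence $tj_l'/j_l=l-tj_{l+1}/j_l\ge p/2$. So $Z$ is nonzero and stays in one closed quadrant, and $t^{-p/2}|H'(t)|$ is nondecreasing.

Suppose $|u|>6\pi/p$. The argument of $H'$ is within $\pi/4$ of $\theta_0-tu$ for a constant $\theta_0$. There is thus an interval $[t_1,t_2]\subset[0,3\pi/|u|]$ of length $\pi/(6|u|)$ on which $\operatorname{Re}H'\le-|H'|/2$. Since $t_1/t_2\le17/18$,
$$\int_0^{t_1}|H'|\le\Bigl(\frac{17}{18}\Bigr)^{p/2+1}\int_0^{t_2}|H'|<\frac13\int_0^{t_2}|H'|.$$
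It follows that $\operatorname{Re}H(t_2)<0$, so $|a_u(t_2)|>1$. ∎

Part 2 applies to the common design with levels $0,e_1,\dots,e_m$ [25]. Its dictionary-free limit diverges at every constant input with a negative component. Part 3 shows that high polynomial degree, despite its one-step accuracy, confines stability to a vanishing neighborhood of the midpoint studied in [16], [17].

**Remark 3 (Input dimension).** For uniform excitation on $[-1,1]^m$, a bilinear model has $\rho(\mathbb S)\approx0.58,\ 0.26,\ 0.10,\ 0.03$ for $m=1,2,3,4$. If the ellipsoid is to contain this cube, averaging over the vertices gives $\operatorname{tr}\Sigma^{-1}\le1$, and so $\operatorname{tr}\Sigma\ge m^2$. The root-mean-square excitation per channel must then be at least $\sqrt m$ times the input bound.

**Remark 4 (Stable designs).** Uniform excitation on $\{\pm1\}^m$ with the kernel $\prod_i(1+u_iu_i')$ gives $\mu_u\ge0$ on $[-1,1]^m$, so the whole cube lies in $\mathbb S$. Excitation on $\{-1,0,1\}^m$ with tensor-product quadratics covers the cube with order two. Indeed, $a_u$ is then a product of Lax–Wendroff factors [26], of squared modulus $1-u_i^2(1-u_i^2)(1-\cos\zeta_i)^2$. Both kernels cost $O(m)$ to evaluate.

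## V. Finite Samples and Regularization

We now let $n$, $\gamma$ and $h$ vary together.

**Assumption 3.** The domain is $\mathbb X=\mathbb T^d$, with normalized Lebesgue measure. The state RKHS is the Sobolev space $H^s$ for an integer $s>\max(2,d/2)$, with $\|y\|_s^2=\langle(1-\Delta)^sy,y\rangle$. The dictionary $V$ contains the affine functions and is standardized, that is, $1+k_U(u,v)=\sum_j\varphi_j(u)\varphi_j(v)$. Finally, $\gamma=\gamma_0h^\beta$ with fixed $\gamma_0>0$ and $4\le\beta\le2s$.

We use the multi-step version of the operator norm error of [1]:
$$\mathcal E(\mathbb W)=\sup_{kh\le T}\ \sup_{u_j\in\mathbb W}\bigl\|\widehat M_{u_0}\cdots\widehat M_{u_{k-1}}-K_{u_0}\cdots K_{u_{k-1}}\bigr\|_{H^s\to L^2}.$$

**Theorem 4 (Finite-sample threshold).** Let Assumption 3 hold, let $\delta\in(0,1)$, and let $n\ge Ch^{-2d-4}\log(4/\delta)$. The following hold with probability at least $1-\delta$.

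1. $\mathcal E(\mathbb S)\le Ch$.
2. If $\beta\le s+1$, then $\mathcal E(\mathbb U)\le Ch$.
3. Let $\beta>s+1$ and $\tau=(\beta-s-1)/(s-1)$. For the bilinear model of Proposition 3.1 and $u\in\mathbb U\setminus\mathbb S$,
$$\exp(ch^{-\tau})\le\mathcal E(\{u\})\le\exp(Ch^{-\tau}).$$
4. For every $V$ and $u\in\mathbb U\setminus\mathbb S$, if $\beta=2s$ and $\gamma_0$ is small enough, then $\mathcal E(\{u\})\ge e^{c/h}$.

In parts 3 and 4, the constant $c$ and the smallness conditions depend on $u$.

*Proof.* Put $\mathcal L=(1-\Delta)^s$, $\Pi=(I+\gamma\mathcal L)^{-1}$ and $\|\psi\|_\gamma^2=\|\psi\|^2+\gamma\|\psi\|_s^2$. Fourier expansion gives
$$\|\Pi\psi\|^2+2\gamma\|\Pi\psi\|_s^2\le\|\psi\|^2\le\|\Pi\psi\|^2+2\gamma\|\psi\|_s^2,\qquad\|(I-\Pi)\psi\|_\gamma\le\sqrt\gamma\,\|\psi\|_s.\tag{7}$$
The operators $K_v$ have norm at most $1+Ch$ on $H^j$ for $|j|\le s$. Taylor expansion gives $\|(M_u-K_u)\psi\|\le Ch^2\|\psi\|_2$.

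*Step 1: sampling error.* Define $\|\cdot\|_\gamma$ in the same way on $H^s\otimes V$. In these norms, point evaluations have squared norm at most
$$C\sum_{\omega\in\mathbb Z^d}\bigl(1+\gamma(1+|\omega|^2)^s\bigr)^{-1}\le Ch^{-d}.$$
So the random bilinear forms $q(x,v)q'(x,v)$ and $y(\Phi_v(x))q(x,v)$ have Hilbert–Schmidt norm at most $Ch^{-d}$.

By [27], the mean of $n$ independent centered Hilbert space vectors of norm at most one has norm at most $\sqrt{2\log(2/\delta)/n}$ with probability $1-\delta$. Hence, with probability $1-\delta$, both empirical forms are within $\epsilon h^2$ of their expectations. Here $\epsilon$ is small if the constant in the sample size is large.

Let $\hat q=\widehat Gy$. The population regressor is $q_\gamma(\cdot,u)=\Pi M_uy$, and $\|q_\gamma\|_\gamma\le C\|y\|$. Subtracting the normal equations gives, for every $q$,
$$\widehat{\mathbb E}[(\hat q-q_\gamma)q]+\gamma\langle\hat q-q_\gamma,q\rangle_{H^s\otimes V}=(\widehat{\mathbb E}-\mathbb E)[(\mathcal Gy-q_\gamma)q].$$
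Taking $q=\hat q-q_\gamma$ yields
$$\|(\widehat M_u-\Pi M_u)y\|_\gamma\le h^2\|y\|_\gamma\qquad(u\in\mathbb U).\tag{8}$$
The rest of the proof is deterministic.

*Step 2: upper bounds.* Since $\beta\ge4$, (7) and (8) give $\|(\widehat M_u-K_u)y\|_\gamma\le Ch^2\|y\|_s$. Since $\beta\le2s$, we have $\|\psi\|_{(h)}\le C\|\psi\|_\gamma$. For $u\in\mathbb S$, Lemma 2 with $\phi=0$ therefore gives $\|\widehat M_u\psi\|_\gamma\le(1+Ch)\|\psi\|_\gamma$. Telescoping proves part 1.

Define a frequency $\kappa$ and a rate $\eta$ by
$$\eta=h^2\kappa^2=\gamma\kappa^{2s}.$$
Then $\eta$ is bounded, and $\eta/h=\gamma_0^{-1/(s-1)}h^{-\tau}$. Since $s>2$, interpolation gives, for each $\epsilon>0$,
$$h^2\|\psi\|_2\le C_\epsilon\eta\|\psi\|+\epsilon\sqrt{\eta\gamma}\,\|\psi\|_s.$$
Insert this in $\|M_u\psi\|\le(1+Ch)\|\psi\|+Ch^2\|\psi\|_2$, square, and take $\epsilon$ small. For all $u\in\mathbb U$ we obtain
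$$\|M_u\psi\|^2\le\bigl(1+C(h+\eta)\bigr)\|\psi\|^2+\gamma\|\psi\|_s^2.\tag{9}$$
So $\widehat M_u$ has $\gamma$-norm at most $1+C(h+\eta)$, and $\mathcal E(\mathbb U)\le Ch\,e^{C\eta/h}$. This proves part 2 and the upper bound in part 3.

*Step 3: almost normality.* From now on $\beta>s+1$, so $h=o(\eta)$. We complexify the spaces, which does not change operator norms. Write $M=M_u$ and $B=\Pi M$. For a large fixed $R$, call $\psi$ *resolved* if $\gamma\|\psi\|_s^2\le R\eta\|\psi\|^2$. By interpolation, a resolved $\psi$ satisfies $\|\psi\|_2\le C\kappa^2\|\psi\|$. We claim that
$$\|B^*w\|^2\le\|Bw\|^2+Ch\eta\|w\|^2\quad\text{for resolved }w.\tag{10}$$

Duhamel's formula gives
$$[K_v,K_{v'}^*]=\int_0^h\!\!\int_0^he^{tL_v}e^{t'L_{v'}^*}[L_v,L_{v'}^*]\,e^{(h-t')L_{v'}^*}e^{(h-t)L_v}\,dt'\,dt.$$
The inner commutator has order one, and each exponential is $I+O(h)$ as a map from $H^{j+1}$ to $H^j$. Integrating against $\mu_u\otimes\mu_u$, we get
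$$[M,M^*]=h^2[L_u,L_u^*]+O_{H^2\to L^2}(h^3).$$
Since $L_u^*=-L_u-\operatorname{div}F(\cdot,u)$, the operator $[L_u,L_u^*]$ is multiplication by a bounded function. Therefore
$$\|M^*\Pi w\|^2-\|M\Pi w\|^2\le C(h^2+h^3\kappa^2)\|w\|^2\le Ch\eta\|w\|^2.$$

Next, $[\mathcal L,L_v]$ has order $2s$, so Duhamel's formula gives $\|[\mathcal L,M]\|_{H^s\to H^{-s}}\le Ch$. Since $[M,\Pi]=\gamma\Pi[\mathcal L,M]\Pi$,
$$\|M\Pi w\|^2-\|\Pi Mw\|^2=\operatorname{Re}\langle[M,\Pi]w,(M\Pi+\Pi M)w\rangle\le Ch\gamma\|w\|_s^2\le Ch\eta\|w\|^2.$$
Adding the two estimates proves (10).

*Step 4: growth persists.* Put $\varrho(\psi)=\|B\psi\|^2/\|\psi\|^2$. Suppose that $\psi$ is resolved, $\|\psi\|=1$ and $\varrho(\psi)\ge1$. For $w=B\psi$, (7) and (9) give
$$\|w\|^2+2\gamma\|w\|_s^2\le1+(C_1+R)\eta,$$
with $C_1$ independent of $R$. If $R\ge3C_1$, then $\gamma\|w\|_s^2\le\frac23R\eta\|w\|^2$. By (8), $\psi'=\widehat M_u\psi$ satisfies $\|\psi'-w\|_\gamma\le Ch^2$, so $\psi'$ is resolved too. Lemma 1 and (10) now give
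$$\varrho(\psi')\ge\varrho(w)-Ch^2\ge\varrho(\psi)-Ch\eta,\qquad\|\psi'\|^2\ge\varrho(\psi)-Ch^2.$$

Consequently, if a resolved $\psi_0$ satisfies $\varrho(\psi_0)\ge1+3c_0\eta$ for some $c_0>0$, induction gives
$$\|\widehat M_u^k\psi_0\|^2\ge(1+c_0\eta)^k\|\psi_0\|^2\qquad(kh\le c_1)$$
for some $c_1\in(0,T]$. Since $\|\psi_0\|_s\le C\kappa^s\|\psi_0\|$, we obtain $\mathcal E(\{u\})\ge c\kappa^{-s}e^{c\eta/h}-C$. As $\kappa\le C/h$, this gives both lower bounds once such a $\psi_0$ is found.

*Step 5: an initial wave packet.* Take $\psi_0=\chi e^{i\omega\cdot x}$. Here $\chi$ is a fixed smooth bump near $x_*$ with $\|\chi\|=1$, and $\omega\in\mathbb Z^d$ with $1\le|\omega|\le C/h$. Uniformly in $x$,
$$M\psi_0=\psi_0\,e^{ih\omega\cdot f}\,a_u(hg^\top\omega)+O(h).$$
By (7),
$$\varrho(\psi_0)\ge\min_{\operatorname{supp}\chi}|a_u(hg^\top\omega)|^2-C\gamma|\omega|^{2s}-Ch.$$

For part 3, choose $\xi$ with $g(x_*)^\top\xi=\Sigma^{-1}u$, and let $\omega$ be nearest to $\epsilon\kappa\xi$. If $\chi$ has small support, (6) gives $\varrho(\psi_0)\ge1+(c\epsilon^2-C\epsilon^{2s})\eta-Ch$. A small fixed $\epsilon$ suffices.

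For part 4, choose $\xi$ with $|a_u(g(x_*)^\top\xi)|>1$, and let $\omega$ be nearest to $\xi/h$. Then $\varrho(\psi_0)\ge1+c-C\gamma_0-Ch$, with $c,C$ independent of $\gamma_0$. Since $\eta$ is constant in this case, a small $\gamma_0$ suffices.

In both cases $\gamma\|\psi_0\|_s^2\le C\eta$, so $\psi_0$ is resolved for large $R$. ∎

**Remark 5 (Regularization as viscosity).** For bilinear models with symmetric excitation, $\gamma\asymp h^{s+1}$ is the exact threshold. It corresponds to damping state features finer than $\sqrt h$. With weaker regularization, one and the same learned model is first-order accurate inside the covariance ellipsoid and has superpolynomially large error outside it. The lower bounds hold for every larger sample size, so more data do not remove them.

## VI. Examples

*Duffing oscillator:* The system $\dot x_1=x_2$, $\dot x_2=x_1-x_1^3-\frac12x_2+(2+\sin x_1)u$ of [1] satisfies Assumption 1 with $b=\frac12x_2^2+\frac14x_1^4+\frac14x_1x_2-b_0$, for large $b_0$. Its training inputs are uniform on $[-2,2]$, so the bilinear CFL region is $|u|\le2/\sqrt3\approx1.15$. This does not conflict with the experiments in [1], whose regularized models have limited resolution. It describes their limit as the resolution increases.

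*A closed-form case:* Keep the input gain, the excitation and the sampling period $h=0.01$ of that example, and consider $\dot x=(2+\sin x)u$ on the circle. With $r=2-\sqrt3$, define an angle $z$ by
$$e^{ix}=\frac{e^{iz}-ir}{1+ire^{iz}}=-ir+(1-r^2)\sum_{j\ge1}(-ir)^{j-1}e^{ijz}.$$
Then $\dot z=\sqrt3\,u$. The operator $M_u$ multiplies $e^{ijz}$ by $a_u(\sqrt3\,hj)$, where
$$a_u(\zeta)=\frac{\sin2\zeta}{2\zeta}+\frac{3iu}2\,\frac{\sin2\zeta-2\zeta\cos2\zeta}{4\zeta^2}.$$
For every input sequence with $|u_k|\le2/\sqrt3$, the prediction of $e^{ix}$ is therefore bounded by $1+2r<1.54$ at all times.

For $u=2$, the mode $j=43$ has $|a_u|^2>1.84$ and initial amplitude above $e^{-55.4}$. After three seconds, the predicted value of $e^{ix}$ exceeds $10^{15}$ in modulus for some initial state. The true value has modulus one.

## VII. Conclusion

A least-squares control Koopman model has a CFL region, determined by its input features and its excitation. In the dictionary-free limit, no finite input dictionary covers almost all inputs of a continuously distributed excitation, however small its one-step error. Control-uniform prediction can be obtained in three ways: by constraining the inputs to the CFL region, by using an interpolating design such as those of Remark 4, or by tying the regularization to the sampling period.

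Our results concern predictions propagated in the lifted space without re-lifting, and data with independent states and inputs. The finite-sample theorem is restricted to Sobolev kernels on the torus, and its sample exponent is not optimized. We have characterized admissible input sets. Individual sequences that leave the region only intermittently may still be predicted well, as Proposition 2 shows.

## References

[1] P. Bevanda, B. Driessen, L. C. Iacob, S. Sosnowski, R. Tóth, and S. Hirche, "Nonparametric control Koopman operators," *IEEE Trans. Autom. Control*, 2026; arXiv:2405.07312.

[2] L. C. Iacob, R. Tóth, and M. Schoukens, "Koopman form of nonlinear systems with inputs," *Automatica*, vol. 162, 2024.

[3] X. Shang, M. Haseli, J. Cortés, and Y. Zheng, "On the existence of Koopman linear embeddings for controlled nonlinear systems," arXiv:2602.14537.

[4] J. Morris, X. Ye, and W. Tang, "Koopman modeling and stabilization of discrete-time nonlinear control systems: Bilinearity on a reproducing kernel Hilbert space," arXiv:2606.10344.

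[5] S. Peitz, S. E. Otto, and C. W. Rowley, "Data-driven model predictive control using interpolated Koopman generators," *SIAM J. Appl. Dyn. Syst.*, vol. 19, 2020.

[6] M. Lazar, "Koopman operator learning for predictive control via Khatri–Rao kernel regression," arXiv:2606.02938.

[7] R. Strässer, K. Worthmann, I. Mezić, J. Berberich, M. Schaller, and F. Allgöwer, "An overview of Koopman-based control: From error bounds to closed-loop guarantees," arXiv:2509.02839.

[8] F. Nüske, S. Peitz, F. Philipp, M. Schaller, and K. Worthmann, "Finite-data error bounds for Koopman-based prediction and control," *J. Nonlinear Sci.*, vol. 33, 2023.

[9] R. Strässer, M. Schaller, J. Berberich, K. Worthmann, and F. Allgöwer, "Kernel-based error bounds of bilinear Koopman surrogate models for nonlinear data-driven control," arXiv:2503.13407.

[10] P. Schmitz et al., "Excitation of control-affine systems and Koopman error bounds," arXiv:2511.03734.

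[11] E. Caldarelli, O. Kachaiev, C. Molinari, and L. Rosasco, "Learning to control switching nonlinear systems with Koopman operator regression," arXiv:2607.11344.

[12] W. G. Y. Tan, L. Zhou, R. D. Braatz, J. Drgoňa, and L. Wu, "Least-squares multi-step Koopman operator learning for model predictive control," arXiv:2601.11901.

[13] R. Courant, K. Friedrichs, and H. Lewy, "Über die partiellen Differenzengleichungen der mathematischen Physik," *Math. Ann.*, vol. 100, 1928.

[14] P. D. Lax and R. D. Richtmyer, "Survey of the stability of linear finite difference equations," *Comm. Pure Appl. Math.*, vol. 9, 1956.

[15] A. Iserles and G. Strang, "The optimal accuracy of difference schemes," *Trans. Amer. Math. Soc.*, vol. 277, 1983.

[16] H. S. Wilf, "The stability of smoothing by least squares," *Proc. Amer. Math. Soc.*, vol. 15, 1964; erratum, vol. 17, 1966.

[17] W. F. Trench, "On the stability of midpoint smoothing with Legendre polynomials," *Proc. Amer. Math. Soc.*, vol. 18, 1967.

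[18] M. Korda and I. Mezić, "On convergence of extended dynamic mode decomposition to the Koopman operator," *J. Nonlinear Sci.*, vol. 28, 2018.

[19] S. Agmon and L. Nirenberg, "Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space," *Comm. Pure Appl. Math.*, vol. 20, 1967.

[20] P. D. Lax and L. Nirenberg, "On stability for difference schemes; a sharp form of Gårding's inequality," *Comm. Pure Appl. Math.*, vol. 19, 1966.

[21] R. Vaillancourt, "A simple proof of Lax–Nirenberg theorems," *Comm. Pure Appl. Math.*, vol. 23, 1970.

[22] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[23] G. Dahlquist, "Convergence and stability for a hyperbolic difference equation with analytic initial-values," *Math. Scand.*, vol. 2, 1954.

[24] R. G. Douglas, "Contractive projections on an $L_1$ space," *Pacific J. Math.*, vol. 15, 1965.

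[25] R. Strässer, M. Schaller, K. Worthmann, J. Berberich, and F. Allgöwer, "SafEDMD: A Koopman-based data-driven controller design framework for nonlinear dynamical systems," arXiv:2402.03145.

[26] P. D. Lax and B. Wendroff, "Systems of conservation laws," *Comm. Pure Appl. Math.*, vol. 13, 1960.

[27] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.
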